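# Over a Fixed Vocabulary, the Monotonic Core of Standpoint Rational Closure Is coNEXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far preferential entailment for Defeasible Restricted Standpoint Logic (DRSL) can be strengthened while remaining monotonic and contained in rational closure. The limit is the *monotonic core*: the conclusions that no extension of the knowledge base retracts. In the propositional case, the core is preferential entailment itself and is coNP-complete. For the lifting of rational closure studied by Leisegang, Meyer and Rudolph, we show that the core is strictly larger. If extensions must use the finite vocabulary given with the input, it is coNEXPTIME-complete. Hardness needs only one standpoint and a query with two conditionals, and it also holds for lexicographic closure. If extensions may introduce atoms, the core of rational closure is still larger than preferential entailment, but is coNP-complete. In both settings, retracting a conclusion can require exponentially many conditionals, whereas one suffices in the propositional case.

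## 1. Introduction

*Standpoint logics* [5] represent several possibly conflicting viewpoints in one knowledge base. In DRSL [1, 2], these viewpoints hold defeasible conditionals in the style of Kraus, Lehmann and Magidor (KLM) [3]. Leisegang, Meyer and Rudolph [1] lift preferential entailment, rational closure and lexicographic closure to DRSL, and show that each keeps its propositional complexity.

In the propositional case, preferential entailment is optimal: it yields exactly those conclusions of rational closure that survive every addition to the knowledge base. The following example shows that this property does not lift.

**Example 1.** A company ships each consignment by exactly one of road, rail and air, and this is unequivocal to its standpoint $s$. It considers it possible that road is more usual than air, and also that rail is more usual than air:

$$\Diamond_s(road\vee air\mathrel{|\!\sim} road),\qquad \Diamond_s(rail\vee air\mathrel{|\!\sim} rail).$$

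These statements do not preferentially entail

$$\Diamond_s\big((road\vee air\mathrel{|\!\sim} road)\wedge(rail\vee air\mathrel{|\!\sim} rail)\big),$$

since the two possibilities may be realised by the orders $road<air<rail$ and $rail<air<road$.

Lifted rational closure draws this conclusion whatever is added to the knowledge base. It builds one ranking for each diamond, and the two rankings have the same lowest level. That level consists of the valuations that falsify neither $\neg air$ nor any conditional stated as unequivocal for $s$. If it contains a road valuation, the second ranking satisfies both conjuncts. If it contains a rail valuation, the first does. If it is empty, both rankings satisfy everything.

The monotonic entailment of [1] can therefore be improved. We determine the cost of the best possible improvement, which depends on whether later information may use new atoms. For rational closure, the situation is as follows.

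| | Propositional | DRSL, new atoms allowed | DRSL, fixed vocabulary |
|---|---|---|---|
| Core equals preferential entailment | yes | no | no |
| Complexity of the core | coNP-complete | coNP-complete | coNEXPTIME-complete |
| Conditionals needed to retract, in the worst case | one | exponentially many | exponentially many |

Since NP ≠ NEXPTIME, the increase in complexity in the last column is unconditional. It arises because all diamonds of a standpoint receive the same added conditionals. To make their rankings disagree in a prescribed way, an extension may have to build exponentially long chains of exceptions. Over a fixed vocabulary, these chains compete for a limited supply of valuations.

Section 2 collects the background. Section 3 defines the core and constructs conclusions that are hard to retract. Section 4 contains the complexity results, and Section 5 discusses related work. Proofs are in the appendices.

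## 2. Preliminaries

Let $\mathcal P$ be a finite set of atoms. We identify a Boolean formula with its set of valuations, and a valuation with its singleton. For disjoint $V$ and $F$, we write $V\lhd F$ for the conditional $V\vee F\mathrel{|\!\sim}V$. The valuations in $F$ *falsify* it. Every conditional $\alpha\mathrel{|\!\sim}\beta$ has this form up to equivalence, with $V=\alpha\wedge\beta$ and $F=\alpha\wedge\neg\beta$. As in [1], a Boolean formula $\alpha$ also stands for the conditional $\emptyset\lhd\neg\alpha$.

For $r:2^{\mathcal P}\to\mathbb N\cup\{\infty\}$, let $r(V)$ be the least value of $r$ on $V$, with $r(\emptyset)=\infty$. The function $r$ *satisfies* $V\lhd F$ if $r(F)\ge r(V)+1$. Thus it *fails* $V\lhd F$ exactly when $r(F)<\infty$ and $r(F)\le r(V)$. A *model* of a finite set $X$ of conditionals is a function satisfying all of them. We allow models to skip values.

Models are closed under pointwise minima, under adding a natural number, and under *truncation*, which replaces all values at or above a threshold by $\infty$. The least model $r_X$ is the ranking function of the *rational closure* of $X$ [4, 6, 7]. We work with it through the operator

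$$T_Xr(w)=\max\big(\{0\}\cup\{r(V)+1\mid V\lhd F\in X,\ w\in F\}\big).$$

**Lemma 1.**

1. *The function $r_X$ is the only solution of $r=T_Xr$. In particular, it skips no finite value below one that it takes.*
2. *If $X\subseteq Y$, then $r_X\le r_Y$.*
3. *Let $Y=X\cup\{V\lhd A\}$. Then $r_Y(B)=r_X(B)$ whenever $r_X(B)<r_X(A)$. If $r_Y(A)$ is finite, then $r_Y\le r_X+r_Y(A)-r_X(A)$.*

The next lemma relates two rankings that share some conditionals. For $r=r_{X\cup G}$, call a valuation $w$ *tight for $X$* if $r(w)=T_Xr(w)$.

**Lemma 2.** *Let $r=r_{X\cup G}$ and let $\rho$ be a model of $G$. If $w$ is not tight for $X$ and $\rho(w)<\infty$, then some $v$ satisfies $\rho(v)<\rho(w)$ and $r(w)\le r(v)+1$.*

A ranking strategy $X\mapsto r'_X$ is a *refinement* of rational closure if $r'_X$ and $r_X$ are infinite on the same valuations, and $r_X(u)<r_X(v)$ implies $r'_X(u)<r'_X(v)$. Then $r'_X$ satisfies every conditional that $r_X$ satisfies.

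Rational closure is a refinement of itself. Another is *lexicographic closure* [8, 9]. It assigns $V\lhd F$ the level $r_X(V\vee F)$, and compares valuations of finite rank by how many conditionals they falsify at each level, highest level first. In particular, it ties two valuations that have the same finite $r_X$-rank and falsify exactly one conditional each.

A DRSL *vocabulary* is a pair $(\mathcal P,\mathcal S)$, where $\mathcal S$ is a finite non-empty set of standpoint symbols. The symbol $*$ denotes the universal standpoint. We use the normal form of [1]. A knowledge base $\mathcal K$ is thus a finite set of statements $s\preceq t$, $\Box_s\psi$ and $\Diamond_s\psi$, where $s,t\in\mathcal S\cup\{*\}$ and $\psi$ is a conjunction of conditionals. A statement $\psi$ without a modality is read as $\Box_*\psi$. A *query* is a conjunction of box and diamond statements.

We write $\preceq_{\mathcal K}$ for the least preorder containing the sharpenings of $\mathcal K$ and all pairs $(s,*)$. Preferential entailment, $\vDash_P$, is truth in all preferential standpoint structures satisfying $\mathcal K$.

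**Definition 1** ([1]). The *lifted model* of $\mathcal K$ has one precisification $i$ for each $t\in\mathcal S$ and one for each statement $\Diamond_t\chi\in\mathcal K$. In both cases its *owner* is $o(i)=t$. Its *base* $X_i$ contains the conditionals of all $\Box_u\chi'\in\mathcal K$ with $t\preceq_{\mathcal K}u$, and in the second case also those of $\chi$. It carries the ranking that the chosen strategy assigns to $X_i$.

Let $\sigma(s)=\{i\mid o(i)\preceq_{\mathcal K}s\}$. Then $\mathcal K\mathrel{|\!\approx}\Box_s\psi$ if all rankings in $\sigma(s)$ satisfy $\psi$, and $\mathcal K\mathrel{|\!\approx}\Diamond_s\psi$ if at least one does. Conjunctions are evaluated componentwise.

In [1], precisifications are named by their bases, and the one for $*$ is omitted. We name them by their origin, so that a named standpoint or a diamond keeps its precisification when its base happens to equal that of $*$.

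## 3. Retracting Defeasible Beliefs

**Definition 2.** Fix a refinement of rational closure, and let $\mathcal K$ and $\phi$ be over $(\mathcal P,\mathcal S)$. A knowledge base $\mathcal E$ *retracts* $\phi$ from $\mathcal K$ if $\mathcal K\cup\mathcal E\mathrel{|\!\approx}\phi$ does not hold. We write

- $\mathcal K\vDash_{\rm fix}\phi$ if no $\mathcal E$ over $(\mathcal P,\mathcal S)$ retracts $\phi$;
- $\mathcal K\vDash_{\rm open}\phi$ if no $\mathcal E$ over any vocabulary $(\mathcal P',\mathcal S)$ with $\mathcal P'\supseteq\mathcal P$ retracts $\phi$.

Thus $\vDash_{\rm fix}$ is the largest relation over the given vocabulary that is contained in $\mathrel{|\!\approx}$ and preserved when the knowledge base grows. The relation $\vDash_{\rm open}$ is the largest that is also preserved when the set of atoms grows. Since the lifted model of $\mathcal K\cup\mathcal E$ satisfies $\mathcal K$, we have

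$$\vDash_P\ \subseteq\ \vDash_{\rm open}\ \subseteq\ \vDash_{\rm fix}.$$

For simple queries, the known propositional argument shows that these relations coincide.

**Proposition 1.** *Let $\phi$ be a box statement, or a diamond statement with one conditional. If $\mathcal K\nvDash_P\phi$, then one statement with one conditional over $\mathcal P$ retracts $\phi$, for every refinement of rational closure.*

Two conditionals under a diamond are enough for all our lower bounds, which come from a single construction.

**Definition 3.** Let $n\ge2$ and $m\ge0$. Let $a_1,\dots,a_n,c_1,\dots,c_n,f,g,h$ be pairwise disjoint non-empty sets of valuations, called *markers*. Let $S_1,\dots,S_m$ be sets of valuations disjoint from the markers. Put

$$
\begin{aligned}
C&=\{a_{k-1}\lhd a_k\mid 2\le k\le n\}\cup\{c_k\lhd a_k\mid 1\le k\le n\}\cup\{a_n\lhd g,\ \neg h\},\\
C_k&=C\setminus\{c_k\lhd a_k\},\qquad Z_k=C_k\cup\{c_k\lhd f\}\qquad(1\le k\le n),\\
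Z_0&=\{f\vee h,\ f\lhd h\},\\
Y_j&=\{S_j\vee c_1\vee h,\ c_1\lhd h\}\qquad(1\le j\le m).
\end{aligned}
$$

The *clock knowledge base* has one standpoint $s$. It consists of the statements $\Diamond_s\bigwedge X$ for $X\in\{Z_0,\dots,Z_n,Y_1,\dots,Y_m\}$. Its query is

$$\phi=\Diamond_s\big((f\lhd g)\wedge\neg h\big).$$

Think of ranks as times. A retraction must defeat the query in every precisification at once. For $Z_k$, it must delay $c_k$ until the whole chain from $a_k$ to $a_n$ has been completed. The other $Z_i$ with $i\geq 1$ make $a_k$ wait for $c_k$, so they pay for this part of the chain twice. The necessary delay therefore doubles with each step from $k$ to $k-1$. Finally, $Y_j$ forces every level of the longest delay to contain a valuation from $S_j$.

**Lemma 3.** *Suppose that $\mathcal E$, possibly using new atoms, retracts $\phi$ from a clock knowledge base $\mathcal K$ under some refinement of rational closure. Let $G$ be the base of $s$ in $\mathcal K\cup\mathcal E$, and let $r=r_{C\cup\{\neg f\}\cup G}$. Then*

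1. *$2^{n+1}-3\le r(a_n)<\infty$;*
2. *$r$ takes each of the values $0,\dots,2^n-3$ on every $S_j$.*

Conversely, chains of suitable lengths do retract the query.

**Lemma 4.** *Let $\mathcal K$ be a clock knowledge base, let $\theta\in\{2,3\}$, and put $d_k=\theta2^{n-k}-2$. Suppose that the sets $L_{k,t}$, for $1\le k\le n$ and $1\le t\le d_k$, are non-empty and disjoint from each other and from the markers. Suppose also that every $L_{1,t}$ meets every $S_j$. Let $G$ consist of the links of the chains*

$$L_{1,1}\lhd\dots\lhd L_{1,d_1}\lhd c_1,\qquad a_{k-1}\lhd L_{k,1}\lhd\dots\lhd L_{k,d_k}\lhd c_k\quad(2\le k\le n).$$

*If $\theta=2$, then $G$ retracts $\phi$ under rational and lexicographic closure. If $\theta=3$, it does so under every refinement of rational closure. In both cases, every ranking in the lifted model of $\mathcal K\cup G$ takes a finite value.*

The last assertion makes $\mathcal K\cup G$ satisfiable in the sense of [1]. Our lower bounds therefore also hold if only satisfiable extensions are admitted. Taking $m=0$ gives the main result of this section.

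**Theorem 1.** *For every $n\ge2$, there are a knowledge base $\mathcal K_n$ and a query $\phi_n$ of size polynomial in $n$, with one standpoint and $n+2$ atoms, where $\mathcal K_n$ consists of $n+1$ diamond statements. For every refinement of rational closure:*

1. *$\mathcal K_n\mathrel{|\!\approx}\phi_n$;*
2. *some set of fewer than $3\cdot2^n$ conditionals over the same atoms retracts $\phi_n$;*
3. *every retraction of $\phi_n$, even with new atoms, contains at least $2^{n+1}-2n-2$ conditionals.*

**Corollary 1.** *For every refinement of rational closure, $\vDash_P\ \subsetneq\ \vDash_{\rm open}\ \subsetneq\ \vDash_{\rm fix}$.*

## 4. Complexity of the Core

We now consider the problem of deciding the two cores. The input consists of the vocabulary, the knowledge base and the query.

### 4.1. Extensions over a Fixed Vocabulary

By Lemmas 3 and 4, retracting the query of a clock knowledge base under rational closure amounts to a packing problem. Call a set of valuations a *cover* of $S_1,\dots,S_m$ if it meets every $S_j$.

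**Lemma 5.** *Given formulas $S_1,\dots,S_m$ over a given set of atoms, with $m\ge1$, and a number $M$ in binary, it is NEXPTIME-hard to decide whether there are $M$ pairwise disjoint covers.*

The formulas $S_j$ are listed explicitly, so we can afford one diamond for each. This yields our main theorem.

**Theorem 2.** *For rational closure, deciding $\mathcal K\vDash_{\rm fix}\phi$ is coNEXPTIME-complete. For both rational and lexicographic closure, it is coNEXPTIME-hard even with one standpoint, only diamond statements in $\mathcal K$, and a query that is one diamond with two conditionals.*

The number two is optimal. With one conditional, Proposition 1 reduces the problem to preferential entailment, which is in coNP [1].

### 4.2. Extensions with New Atoms

New atoms remove the shortage of valuations, but retractions can still be exponentially large by Theorem 1. We obtain short certificates by recording the ranks of a few valuations in binary and leaving the chains between them implicit.

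Fix $\mathcal K$ and a query $\Diamond_s\psi$, and put $I=\sigma(s)$. For $i,j\in I$, write $j\sqsubseteq i$ if $o(j)\preceq_{\mathcal K}o(i)$. In that case, every conditional that a box statement gives to $i$ is also given to $j$.

**Definition 4.** A *schedule* consists of a finite set $U$, a labelling $\lambda:U\to2^{\mathcal P}$, and functions $x_i:U\to\mathbb N\cup\{\infty\}$ for $i\in I$. Formulas over $\mathcal P$ are read as subsets of $U$ through $\lambda$. For all $i,j\in I$ and $u\in U$, we require:

- **(S1)** $x_i\ge T_{X_i}x_i$, the function $x_i$ takes the value $0$, and it fails some conjunct of $\psi$.
- **(S2)** If $j\sqsubseteq i$, $x_j(u)<\infty$ and $x_i(u)>T_{X_i}x_i(u)$, then some $v\in U$ satisfies

$$x_j(v)<x_j(u)\qquad\text{and}\qquad x_i(u)\le x_i(v)+x_j(u)-x_j(v).$$

Condition (S2) concerns a delay in $i$ that the base of $i$ does not explain. Such a delay comes from added conditionals, so $j$ must experience it too.

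**Lemma 6.** *If a set of box statements, possibly using new atoms, retracts $\Diamond_s\psi$ under rational closure, then there is a schedule of polynomial size, with numbers written in binary.*

**Lemma 7.** *If there is a schedule with largest finite value $B$, then a set of box statements retracts $\Diamond_s\psi$ under rational closure. It uses $\lceil\log_2(|U|+|I|B)\rceil$ new atoms and $O(|I|(|U|+B))$ conditionals.*

**Theorem 3.** *For rational closure, deciding $\mathcal K\vDash_{\rm open}\phi$ is coNP-complete. Whenever a retraction exists, there is one with polynomially many new atoms and at most exponentially many conditionals.*

Together with Corollary 1, this gives a monotonic entailment for DRSL that is strictly stronger than preferential entailment and has the same complexity.

## 5. Related Work and Conclusions

The closest work is that of Leisegang, Meyer and Rudolph [1, 2], from which we take DRSL and the lifted model. Their complexity results concern entailment from a given knowledge base, so ours do not contradict them. The same holds for the propositional results of Eiter and Lukasiewicz [10], and for the lifting to a different standpoint logic by Leisegang, Meyer and Varzinczak [11].

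The propositional content of Proposition 1 is known. It is a variant of the consistency test for preferential entailment; see Lehmann and Magidor [4], who also report Dix's formulation of that test through rational closure. Lemma 1(1) is a fixed-point form of Pearl's ranking [6].

Engelfriet [12] studies *conservative* formulas in preferential logics, which are never withdrawn regardless of the premises from which they were derived. Our notion is relative to a given knowledge base. Quantification over all extensions also underlies strong equivalence of logic programs [13], where restricting the alphabet of the extensions is known to affect complexity [14]. The explicit form of the problem in Lemma 5 is the NP-complete disjoint set covers problem [15], and its NEXPTIME-hardness follows a familiar pattern for succinct problems [16]. We give a direct proof because only the elements, and not the list of sets, may be succinct here. We know of no earlier complexity bounds for the monotonic core of a standpoint logic.

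We have shown that preferential entailment for DRSL can be strengthened to $\vDash_{\rm open}$ without leaving coNP. The remaining step, to all conclusions of rational closure that cannot be retracted over the given vocabulary, raises the complexity to coNEXPTIME. We leave open an axiomatisation of $\vDash_{\rm open}$ and upper bounds for the two cores of lexicographic closure.

## A. Proofs of Results in Section 2

**Proof of Lemma 1.** (1) The models of $X$ are the functions with $r\ge T_Xr$. Since $T_X$ is monotone, $T_Xr_X$ is a model below $r_X$, and so equals $r_X$.

The function $\min(T_Xr,t+1)$ depends only on $\min(r,t)$. By induction on $t$, any two solutions have the same $\min(r,t)$ for all $t$, so they coincide. Every positive finite value of a solution has the form $r(V)+1$, so its predecessor is also a value.

(2) The function $r_Y$ is a model of $X$.

(3) Truncating $r_X$ at $r_X(A)$ gives a model of $X$ that is infinite on $A$, and hence a model of $Y$. With (2), this proves the first claim.

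For the second, put $d=r_Y(A)-r_X(A)$ and $\rho=\min(r_Y,r_X+d)$. This is a model of $X$, and

$$\rho(A)=r_Y(A)\ge r_Y(V)+1\ge\rho(V)+1.$$

So $\rho$ is a model of $Y$, and $r_Y\le\rho\le r_X+d$. ∎

**Proof of Lemma 2.** Since $w$ is not tight, Lemma 1(1) gives $V\lhd F\in G$ with $w\in F$ and $r(w)=r(V)+1$. As $\rho$ satisfies this conditional and $\rho(w)$ is finite, some $v\in V$ has $\rho(v)<\rho(w)$. Moreover, $r(v)\ge r(V)$. ∎

## B. Proofs of Results in Section 3

**Proof of Proposition 1.** Suppose first that a set $X$ of conditionals does not preferentially entail $V\lhd F$. Preferential entailment coincides with entailment over ranked models [4], so $X$ has a model $\rho$ with $d=\rho(F)$ finite and $d\le\rho(V)$.

Keep all values below $d$, keep the value $d$ on the valuations in $F$ that have it, and replace all other values by $\infty$. The result is a model of $X\cup\{\neg V\}$ in which $F$ is finite. Hence $r_{X\cup\{\neg V\}}$ gives $F$ a finite rank and $V$ an infinite one. It therefore fails $V\lhd F$, as does every refinement.

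By Propositions 1 and 2 of [1], $\mathcal K\vDash_P\Box_s\psi$ holds if the conditionals that box statements give to $s$ preferentially entail $\psi$. Likewise, $\mathcal K\vDash_P\Diamond_s\psi$ holds if some $X_i$ with $i\in\sigma(s)$ does.

Thus, if $\mathcal K\nvDash_P\Box_s\psi$, the conditionals given to $s$ do not entail some conjunct $V\lhd F$ of $\psi$, and $\Diamond_s\neg V$ retracts the query. If $\mathcal K\nvDash_P\Diamond_s(V\lhd F)$, no $X_i$ with $i\in\sigma(s)$ entails $V\lhd F$, and $\Box_s\neg V$ retracts the query. ∎

**Proof of Lemma 3.** For each $X\in\{Z_0,\dots,Z_n,Y_1,\dots,Y_m\}$, the refined ranking of $X\cup G$ fails $f\lhd g$ or $\neg h$. Hence so does $r_{X\cup G}$.

*Step 1: some valuation in $f$ falsifies nothing in $G$.* The ranking $r_{Z_0\cup G}$ is infinite on $g$, so it satisfies $f\lhd g$ and must fail $\neg h$. It therefore takes a finite value, and so some valuation $w_f$ has rank $0$. This valuation falsifies nothing in $Z_0\cup G$. In particular, $w_f\in f$.

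*Step 2: $c_k$ must be delayed.* Let $1\le k\le n$ and $\rho=r_{Z_k\cup G}$. This ranking satisfies $\neg h$, so it fails $f\lhd g$. The only conditional of $Z_k\cup G$ that $w_f$ falsifies is $c_k\lhd f$. Thus $\rho(g)$ is finite and

$$\rho(a_n)+1\le\rho(g)\le\rho(f)\le\rho(w_f)=\rho(c_k)+1.$$

Put $r_k=r_{C_k\cup\{\neg f\}\cup G}$. Since $\neg f$ implies $c_k\lhd f$, this is also the least model of $Z_k\cup G\cup\{\neg f\}$. Lemma 1(3) gives $r_k(a_n)=\rho(a_n)$, and Lemma 1(2) gives $r_k(c_k)\ge\rho(c_k)$. Consequently,

$$r_k(a_1)<\dots<r_k(a_n)<\infty\qquad\text{and}\qquad r_k(a_n)\le r_k(c_k).\tag{1}$$

*Step 3: the delays double.* The ranking $r$ is obtained from $r_k$ by adding the conditional $c_k\lhd a_k$. By (1) and Lemma 1(3),

$$r(a_i)=r_k(a_i)\qquad\text{for }i<k.\tag{2}$$

Taking $k=2$ shows that $r(a_1)$ is finite. The second part of Lemma 1(3), with $k=1$, then shows that all $r(a_i)$ are finite.

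Put $t_k=r(a_n)-r(a_k)$. The same part of Lemma 1(3) gives $r_k(a_n)\ge r_k(a_k)+t_k$. With (1), we obtain

$$r(c_k)\ge r_k(c_k)\ge r_k(a_k)+t_k.\tag{3}$$

For $k\ge2$, we have $r_k(a_k)\ge r(a_{k-1})+1$ by (1) and (2). Also $r(a_k)\ge r(c_k)+1$. Hence (3) yields $r(a_k)-r(a_{k-1})\ge t_k+2$, that is,

$$t_{k-1}\ge2t_k+2.$$

Since $t_n=0$, it follows that $t_1\ge2^n-2$. Now (3) gives $r(c_1)\ge2^n-2$, and so

$$r(a_n)\ge r(c_1)+1+t_1\ge2^{n+1}-3.$$

*Step 4: each $S_j$ meets all low levels.* Let $\rho=r_{Y_j\cup G}$. It is infinite on $g$, so it fails $\neg h$. Thus $\rho(c_1)<\rho(h)<\infty$, and every valuation with $\rho$-rank below $\rho(c_1)$ lies in $S_j$.

Valuations in $S_j\cup c_1$ falsify nothing in $C\cup\{\neg f\}$. They are therefore tight for this set only if their $r$-rank is $0$. Choose $w_0\in c_1$ with $\rho(w_0)=\rho(c_1)$. As long as $r(w_i)\ne0$, Lemma 2 provides $w_{i+1}$ with

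$$\rho(w_{i+1})<\rho(w_i)\qquad\text{and}\qquad r(w_i)\le r(w_{i+1})+1,$$

and this valuation lies in $S_j$.

The sequence ends because $\rho$ decreases. Its $r$-values start at $2^n-2$ or higher, fall by at most one at each step, and end at $0$. So each of $0,\dots,2^n-3$ is taken on $S_j$. ∎

**Proof of Lemma 4.** We compute the rational closure of each base by Lemma 1(1).

For the base $G$ of $s$, the set $h$ has rank $0$. For $Z_0\cup G$, it has rank $1$. For $Y_j\cup G$, induction on $t$ shows that $L_{1,t}$ has rank $t-1$, attained on $S_j\cap L_{1,t}$. So $h$ has rank $d_1+1$. These rankings and their refinements all fail $\neg h$.

Now let $\rho=r_{Z_k\cup G}$ with $k\ge1$. It is finite and constant on each marker other than $h$. With the convention $\rho(a_0)=-1$, we have

$$\rho(c_i)=\rho(a_{i-1})+d_i+1,\qquad
\rho(a_i)=\rho(a_{i-1})+\begin{cases}1&\text{if }i=k,\\ d_i+2&\text{if }i\ne k.\end{cases}$$

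Since $\rho(f)=\rho(c_k)+1$ and $\rho(g)=\rho(a_n)+1$, this gives

$$\rho(f)-\rho(g)=d_k-\sum_{i>k}(d_i+2)=\theta-2.$$

If $\theta=3$, every refinement puts $g$ strictly below $f$, and so fails $f\lhd g$. If $\theta=2$, rational closure ties $f$ and $g$ at a finite rank, and so fails $f\lhd g$. Each valuation in $f\cup g$ falsifies exactly one conditional of $Z_k\cup G$, so lexicographic closure keeps the tie.

In every ranking considered, $g$ or $h$ is finite. ∎

**Proof of Theorem 1.** Use Definition 3 with $m=0$ and with $2n+3$ distinct valuations over $n+2$ atoms as markers.

For $\theta=3$, Lemma 4 needs $\sum_kd_k=3(2^n-1)-2n$ further non-empty sets. We can use singletons, since this takes $3\cdot2^n$ valuations including the markers. The chains have $\sum_kd_k+n-1<3\cdot2^n$ links, which proves (2).

Given any retraction, take $G$ and $r$ from Lemma 3. Each of $1,\dots,2^{n+1}-3$ is a value of $r$, and so equals $r(V)+1$ for some conditional $V\lhd F$ in $C\cup\{\neg f\}\cup G$. Different values need different conditionals. The conditionals $a_n\lhd g$, $\neg h$ and $\neg f$ give larger values, and $C$ has only $2n-1$ others. Hence $|G|\ge2^{n+1}-2n-2$.

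All of $G$ comes from the retraction, which proves (3). The bound is positive, so the empty set is not a retraction. This proves (1). ∎

**Proof of Corollary 1.** Example 1 separates $\vDash_P$ from $\vDash_{\rm open}$, since its argument allows new atoms and refinements preserve the conclusions of rational closure.

For the other inclusion, use Definition 3 with $n=4$, $m=0$, and 11 singleton markers over four atoms. By Lemma 3, a retraction requires a ranking that takes all values $0,\dots,29$. This is impossible with 16 valuations. With enough new atoms, the extensions of one unused valuation supply all the sets needed in Lemma 4. ∎

## C. Proofs of Results in Section 4

Both upper bounds use the following reduction. A conjunction can be retracted exactly when one of its conjuncts can. For box queries, both cores equal preferential entailment by Proposition 1, and this is in coNP [1]. So it suffices to treat a query $\Diamond_s\psi$.

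Deleting the diamond statements from a retraction of this query only removes precisifications, so what remains is still a retraction. There are polynomially many possible sharpenings, and we can guess those of the retraction and move them into $\mathcal K$. It therefore suffices to consider retractions consisting of box statements.

For such a retraction and $i\in I=\sigma(s)$, let $G_i$ be the set of conditionals it gives to $i$, and put $r_i=r_{X_i\cup G_i}$.

### C.1. Section 4.1

**Proof of Lemma 5.** We reduce from the following NEXPTIME-complete tiling problem [17, Section 6.1]. The input is a finite set $D$ of tiles with $|D|\ge2$, horizontal and vertical compatibility relations on $D$, a number $\ell\ge2$ in unary, and a word over $D$ of length at most $2^\ell$. The question is whether the $2^\ell\times2^\ell$ torus has a compatible tiling whose first row begins with that word.

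Label each edge between adjacent cells with $k=\lceil\log_2|D|^2\rceil$ bits, intended to encode the tiles at its two ends. Call the four labels around a cell *correct* if they encode compatible pairs, agree on the tile of that cell, and respect the initial word there. A tiling exists exactly when some labelling is correct at every cell.

The torus has $M=4^\ell$ cells. Let $\varepsilon(z)\in\{0,1\}$ be the parity of the coordinate sum of the cell $z$. Adjacent cells have opposite parities. By taking alternate edges in each row and each column, we partition the edges into four perfect matchings. For such a matching $\mu$, let $\mu(z)$ be its edge at $z$. Give the edges distinct binary names of a common length $O(\ell)$.

We introduce *items* of $4k+1$ disjoint sorts. One sort consists of the cells. For each matching $\mu$ and each $1\le i\le k$, the sort $(\mu,i)$ consists of the pairs $(e,b)$ with $e\in\mu$ and $b\in\{0,1\}$. Each sort has exactly $M$ items. The sets $S_j$ are the following.

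1. Each sort is one of the sets.
2. For each sort $(\mu,i)$, each position $q$ in edge names, and each $b\in\{0,1\}$, one set contains the cells $z$ for which bit $q$ of $\mu(z)$ is $b$. It also contains the items $(e,\cdot)$ of sort $(\mu,i)$ for which bit $q$ of $e$ is not $b$.
3. For each $\beta\in\{0,1\}^{4k}$, one set contains the cells $z$ for which putting $\beta_{\mu,i}\oplus\varepsilon(z)$ as bit $i$ of the label of $\mu(z)$, for all $\mu$ and $i$, gives correct labels. For each sort $(\mu,i)$, it also contains the items $(e,b)$ with $b\ne\beta_{\mu,i}$.

There are polynomially many sets, since $2^{4k}=O(|D|^8)$.

Consider a collection with exactly one item of each sort, and let $z$ be its cell. It meets all sets of the second kind exactly when, for all $\mu$ and $i$, its item of sort $(\mu,i)$ has the form $(\mu(z),b_{\mu,i})$. It automatically meets every set of the third kind with $\beta\ne(b_{\mu,i})$. It meets the remaining one exactly when the bits $b_{\mu,i}\oplus\varepsilon(z)$ give correct labels at $z$.

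Suppose that there are $M$ disjoint covers. By counting, each contains exactly one item of each sort. For an edge $e\in\mu$, the covers containing its two endpoints use different items of sort $(\mu,i)$, which must be $(e,0)$ and $(e,1)$. The endpoints have opposite parities, so they assign the same label to $e$. We obtain a labelling that is correct everywhere.

Conversely, take such a labelling. Group each cell $z$ with the items $(\mu(z),b\oplus\varepsilon(z))$ of the sorts $(\mu,i)$, where $b$ is bit $i$ of the label of $\mu(z)$. This gives $M$ disjoint covers.

It remains to describe the sets by formulas. Encode each item by one bit string of a common polynomial length. A circuit of polynomial size decides membership in all the sets, rejecting strings that encode no item. Take one atom for each input and each gate. Let the $j$-th formula say that all gate values are correct and that the $j$-th output is true. Each item then corresponds to exactly one valuation, and all other valuations belong to no set. ∎

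**Proof of Theorem 2.** *Hardness.* Take an instance of Lemma 5, and choose the least $n\ge2$ with $N=2^n-2\ge M$. Add $n+2$ atoms, read as a binary number $y$. Let $u_y$ be the valuation in which these atoms spell $y$ and all the original atoms are false. Replace each $S_j$ by

$$S'_j=(S_j\wedge y=0)\ \cup\ \{u_y\mid1\le y\le N-M\}.$$

These sets have formulas of polynomial size. Each of the $N-M$ added valuations is a cover by itself, and at most $N-M$ members of a disjoint family contain one of them. So the $S'_j$ have $N$ disjoint covers exactly when the $S_j$ have $M$.

Use the next $2n+3$ valuations $u_y$ as markers, and form the clock knowledge base $\mathcal K$ and its query $\phi$ for $S'_1,\dots,S'_m$. This takes polynomial time.

Suppose that $\phi$ is retracted over this vocabulary, under rational or lexicographic closure. Then the levels $0,\dots,N-1$ of the ranking in Lemma 3 are $N$ disjoint covers.

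Conversely, suppose that $N$ disjoint covers exist. Restrict them to $\bigcup_jS'_j$ and use them as the sets $L_{1,t}$ of Lemma 4 with $\theta=2$, for which $d_1=N$. For the remaining sets $L_{k,t}$, use further singletons $u_y$. There are enough of these, because

$$(N-M)+(2n+3)+\sum_{k\ge2}d_k\le2^{n+1}+1<2^{n+2}.$$

Lemma 4 now gives a retraction under both closures. Hence $\mathcal K\vDash_{\rm fix}\phi$ holds exactly when the original instance is negative.

*Membership.* Consider a retraction by box statements over $\mathcal P$. For each $i\in I$ and each valuation $w$ with $r_i(w)>T_{X_i}r_i(w)$, keep one conditional $V\lhd F\in G_i$ with $w\in F$ and $r_i(w)=r_i(V)+1$, under its original box. Discard the rest of the retraction.

Each $r_i$ still solves its fixed-point equation, so by Lemma 1(1) the rankings in $\sigma(s)$ are unchanged. At most $|I|2^{|\mathcal P|}$ conditionals remain, each given by two sets of valuations. We can guess them, compute the rankings level by level, and check that all fail $\psi$, in nondeterministic exponential time. ∎

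### C.2. Section 4.2

**Proof of Lemma 6.** Call a valuation $w$ of the extended vocabulary *$i$-tight* if $r_i(w)=T_{X_i}r_i(w)$. The function $r_i$ takes at most $|X_i|+1$ values on the $i$-tight valuations. For each $i\in I$, put the following valuations into $U$:

- one of $r_i$-rank $0$, which exists because $r_i$ fails $\psi$;
- an $r_i$-minimal member of $V$ for each $V\lhd F\in X_i$ with $V\ne\emptyset$;
- an $r_i$-minimal member of $F$ for one conjunct $V\lhd F$ of $\psi$ that $r_i$ fails;
- for each $j\in I$ and each value of $r_i$ on the $i$-tight valuations, an $i$-tight valuation with that value and least $r_j$-rank.

Then $U$ has polynomial size. Let $\lambda$ forget the new atoms, and let $x_i$ be the restriction of $r_i$ to $U$. The second item ensures that $T_{X_i}x_i$ is the restriction of $T_{X_i}r_i$. The first three items therefore give (S1).

Suppose that the hypotheses of (S2) hold. Since $G_i\subseteq G_j$, the ranking $r_j$ is a model of $G_i$. Starting from $u$, apply Lemma 2 with $r=r_i$ and $\rho=r_j$ until an $i$-tight valuation $v$ is reached. Each step lowers $r_j$ by at least one and $r_i$ by at most one. Hence

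$$r_j(v)<r_j(u)\qquad\text{and}\qquad r_i(u)\le r_i(v)+r_j(u)-r_j(v).$$

By the last item, $U$ contains a valuation with the same $r_i$-rank as $v$ and no greater $r_j$-rank. This valuation witnesses (S2).

Finally, fix $U$, $\lambda$ and the positions of the infinite entries. Conditions (S1) and (S2) are then a Boolean combination of polynomially many linear inequalities in the finite entries, with bounded coefficients. Fixing the truth value of each inequality gives a system that is solvable over $\mathbb N$. Every such system has a solution whose bit length is polynomial in the size of the system [18]. That solution gives the required schedule. ∎

**Proof of Lemma 7.** For each $j\in I$, choose $z_j\in U$ with $x_j(z_j)=0$. Introduce elements $p_{j,t}$ for $1\le t\le B$, each labelled $\lambda(z_j)$. Using the stated number of new atoms, identify these elements and those of $U$ with distinct valuations extending their labels.

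Define $y_i$ to equal $x_i$ on $U$, put

$$y_i(p_{j,t})=\max\{x_i(v)+t-x_j(v)\mid v\in U,\ x_j(v)<t\},\tag{4}$$

and let $y_i$ be infinite elsewhere. Then $y_j(p_{j,t})=t$ and $y_i(p_{j,t})\ge x_i(z_j)$. Since $p_{j,t}$ and $z_j$ have the same label, $y_i(V)=x_i(V)$ for every formula $V$ over $\mathcal P$. By (S1), $y_i$ is therefore a model of $X_i$ that fails $\psi$. We add conditionals that make it the least model.

First, add the following under $\Box_*$:

- the Boolean formula whose valuations are those of $U$ and the $p_{j,t}$;
- $v\lhd p_{j,t}$ whenever $v\in U$ and $x_j(v)=t-1$;
- $p_{j,t-1}\lhd p_{j,t}$ whenever $t\ge2$.

By (4), these conditionals make every $y_i$ satisfy the fixed-point equation at all valuations outside $U$. No member of $U$ falsifies any of them.

Next, consider $i\in I$ and $u\in U$ with $x_i(u)>T_{X_i}x_i(u)$. For each $j\sqsubseteq i$ with $x_j(u)<\infty$, take a witness $v$ from (S2). Put $q_j=v$ if $x_j(v)=x_j(u)-1$, and $q_j=p_{j,x_j(u)-1}$ otherwise. In both cases,

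$$y_j(q_j)=y_j(u)-1\qquad\text{and}\qquad y_i(q_j)+1\ge y_i(u).\tag{5}$$

Let $A$ be the set of these $q_j$, which may be empty and does not contain $u$. Add the statement $\Box_{o(i)}(A\lhd u)$.

The members of $I$ that receive this conditional are exactly the $j\sqsubseteq i$. Each such $y_j$ satisfies it, either because $y_j(u)=\infty$ or by the first part of (5). This includes $j=i$, so the second part of (5) gives $y_i(A)+1=y_i(u)$.

After doing this for all such $i$ and $u$, every $y_i$ is a model of its enlarged base. At each $u\in U$, its value equals either $T_{X_i}y_i(u)$ or the bound imposed by the conditional added for $i$ and $u$. So $y_i$ solves the fixed-point equation everywhere, and is the least model by Lemma 1(1). All rankings in $\sigma(s)$ therefore fail $\psi$. We added $O(|I|(|U|+B))$ conditionals. ∎

**Proof of Theorem 3.** By the reduction at the start of this appendix and Lemmas 6 and 7, a diamond query can be retracted exactly when some choice of additional sharpenings admits a schedule of polynomial size. Both can be guessed and checked in polynomial time, so $\vDash_{\rm open}$ is in coNP.

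Lemma 7, applied to such a schedule, gives the stated bounds on atoms and conditionals. For box queries, they follow from Proposition 1.

Finally, by Proposition 1, $\emptyset\vDash_{\rm open}\Box_s\alpha$ holds for a Boolean formula $\alpha$ exactly when $\alpha$ is a tautology. This proves coNP-hardness. ∎
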